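\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\static}{\textsc{static}}
\newcommand{\dynamic}{\textsc{dynamic}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ce}{C_\eps}
\allowdisplaybreaks

\begin{document}
\title{Sharp Bounds for Online Covering with Multiple Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to an additive $o(\ln\ln k)$, the optimal competitive ratio of online covering against the best of $k$ experts. Anand, Ge, Kumar, and Panigrahi showed that this ratio is $\Theta(\log k)$, and their lower bound is the harmonic number $H_k$. We show that $H_k$ is not the answer, and that the answer depends on integrality. The optimal ratio is
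\[
\ln k+(1+o(1))\ln\ln k
\]
for fractional algorithms, and
\[
\ln k+(2-\ln 2+o(1))\ln\ln k
\]
for randomized integral algorithms with integral experts. Both lower bounds hold for unweighted set cover. The integral upper bound applies to any problem in which solutions are built by irrevocable purchases.
\end{abstract}

\section{Introduction}

An online algorithm must buy resources before it knows which ones it will need. Predictions can make this easier, and a large literature studies how to use predictions of unknown quality (see, e.g., \cite{LV21}). Often several predictors are available and they disagree~\cite{GP19}. Each one then acts as an \emph{expert} who proposes a solution of its own, and we would like to pay little more than the expert who turns out to be cheapest. This paper asks exactly how much more we have to pay.

\paragraph{Online Covering with Experts.}
Anand, Ge, Kumar, and Panigrahi~\cite{AGKP22} posed this question for online covering, where linear constraints arrive one at a time and variables may only increase. Every constraint comes with $k$ suggested ways of satisfying it. They consider two benchmarks: \static, which follows a single expert throughout, and \dynamic, which may change experts at every step. They give a fractional $O(\log k)$-competitive algorithm against both. For set cover with $m$ elements, they round it with a loss of $O(\log m)$. Their lower bound eliminates the experts in a random order, and gives $H_k=\ln k+O(1)$ against \static.

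\paragraph{Comparison with Prior Work on Combining Online Algorithms.}
Competing with \static\ is the covering version of the classical problem of combining $k$ online algorithms. Azar, Broder, and Manasse~\cite{ABM93} and Fiat \emph{et al.}~\cite{FFK98} gave randomized methods with ratio $O(\log k)$, which is optimal up to a constant factor. So the rounding loss can be avoided for integral experts. This is special to \static: with enough suggestions, \dynamic\ is the offline optimum, and the lower bounds for online set cover apply~\cite{AAA09,Lev26}. For metrical task systems, a ratio of $1+\eps$ is possible if one allows an additive term proportional to the diameter~\cite{BB00,ACE23}. In covering, such a term can be as large as the cost of buying everything. To our knowledge, the best previous lower bound against \static\ was $\ln k+O(1)$, and the leading constant for integral algorithms had not been determined.

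\paragraph{Comparison with Online Vertex Cover.}
For $k=2$, our problem amounts to vertex cover in a complete bipartite graph whose vertices arrive online. The fractional algorithm of Wang and Wong~\cite{WW15} has ratio about $1.901$, and Lu, Xiao, and Fang~\cite{LXF26} recently proved it optimal on these graphs. They also separate fractional from randomized integral algorithms, but that separation uses general bipartite graphs, so it does not concern \static. We study large $k$, by different methods.

\paragraph{Our Contributions.}
We find the first two terms of the optimal ratio in both models.
\begin{itemize}
\item[--] Every fractional algorithm has ratio at least $\ln k+(1-o(1))\ln\ln k$. This matches multiplicative weights with a tuned parameter. The second term arises because the algorithm does not know the scale of the benchmark.
\item[--] Every randomized integral algorithm has ratio at least $\ln k+(2-\ln2-o(1))\ln\ln k$. Thus, the difference between the integral and fractional ratios is unbounded.
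\item[--] We give a randomized integral algorithm that matches this bound.
\end{itemize}

The constant has a simple explanation. When the cost of the current expert starts to grow, an integral algorithm must either keep paying or buy the whole solution of another expert. If the growth soon stops, the abandoned solution may be reused, but only if it outlasts its replacement. This has probability $\frac12$. Meanwhile, growth by $u$ (in suitable units) multiplies the expert's chance of being the best by $e^{-u}$. The adversary profits from such false alarms as long as $e^{-u}>\frac12$, and its gain is
\[
2\int_0^{\ln 2}\left(e^{-u}-\tfrac12\right)du=1-\ln2 .
\]

\section{The Experts Framework}

\subsection{Problem Statement}
We use the experts setting of~\cite{AGKP22}. The algorithm maintains a vector $x\in[0,1]^n$, initially zero, whose coordinates never decrease. It pays a non-negative linear cost. Step $j$ reveals a constraint $\sum_i a_{ij}x_i\ge1$ with $a_{ij}\ge0$, which must be satisfied at once. It also reveals a suggestion $x(j,s)\in[0,1]^n$ satisfying the constraint for each expert $s\in[k]$. Let $X_s$ be the coordinatewise maximum of the suggestions of expert $s$ so far, and let $c_s$ be its cost. The benchmark is the final value of
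\[
\static=\min_{s\in[k]}c_s .
\]
In the \emph{integral} problem, the suggestions and the algorithm's solution lie in $\{0,1\}^n$. A randomized algorithm is measured by its expected cost against an oblivious adversary. Throughout,
\[
K=\ln k\qquad\text{and}\qquad\beta=1-\ln 2 .
\]

\subsection{Our Results}

\begin{theorem}\label{thm:upper}
Against \static, there is a deterministic fractional algorithm with competitive ratio $\ln k+\ln\ln k+O(1)$. For the integral problem, there is a randomized algorithm with competitive ratio $\ln k+(2-\ln2+o(1))\ln\ln k$.
\end{theorem}

These ratios need no additive constant. The next theorem holds even if one is allowed.

\begin{theorem}\label{thm:lower}
Against \static, every fractional algorithm has competitive ratio at least $\ln k+(1-o(1))\ln\ln k$. Every randomized integral algorithm has competitive ratio at least $\ln k+(2-\ln2-o(1))\ln\ln k$. Both bounds hold for unweighted set cover, with each suggestion consisting of one set.
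\end{theorem}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. The two sections are independent.

\subsection{The Ray Game}
Both proofs use the following game. There are $k$ rays, whose lengths $c_1,\dots,c_k$ increase online. The algorithm maintains functions $x_s:(0,\infty)\to[0,1]$ that increase pointwise over time and always satisfy
\[
\sum_{s}\ \inf_{0<r\le c_s}x_s(r)\ge1 .
\]
It pays $\sum_s\int x_s$, and the benchmark is $\static=\min_s c_s$. In the integral game, the functions take values in $\{0,1\}$, so the algorithm must always own some ray entirely.

\begin{lemma}\label{lem:rays}
Upper bounds for the ray game hold for online covering. Lower bounds for the ray game hold for unweighted set cover, even with an additive constant. Both statements apply to the fractional and to the integral versions.
\end{lemma}
\begin{proof}
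Given a covering instance, let each new segment of ray $s$ represent the corresponding increment of $X_s$. Buy this increment to the extent of the infimum of $x_s$ on the segment, buy increments of cost zero fully, and truncate all coordinates at $1$. The result dominates a convex combination of the $X_s$, so it is feasible. It costs at most $\sum_s\int x_s$.

Conversely, fix a large $Q$ and create unit-cost sets $(s,1),(s,2),\dots$ for each $s$. Present an element for each tuple $(r_1,\dots,r_k)$ as soon as $r_s\le\lceil Qc_s\rceil$ for all $s$. This element lies in the sets $(s,r_s)$, and expert $s$ suggests $(s,r_s)$. A set cover algorithm gives a ray algorithm, with $x_s(r)$ equal to the value of the set $(s,\lceil Qr\rceil)$. The cost is divided by $Q$, and the set cover benchmark is at most $Q\min_sc_s+1$. Now let $Q\to\infty$.
\end{proof}

In the integral case, the first reduction can simply buy, for each $s$, the latest $X_s$ whose cost is at most the length of the prefix owned on ray $s$. Hence the integral upper bound holds for every monotone subadditive cost, provided that adding to a feasible solution keeps it feasible.

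\section{Online Covering Algorithms}\label{sec:upper}

The fractional bound is the usual multiplicative weights argument~\cite{AAA09,BN09}, which we phrase with the potential of~\cite{AGKP22}. Keep a value $z_b$, initially $0$, for every segment $b$ by which a ray has grown. For every choice of one segment per ray, raise the $k$ values at rates $(z_b+\delta)/|b|$ until their sum is at least $1$. The cost grows at rate at most $1+k\delta$. The non-negative potential $\sum_b|b|\ln\frac{1+\delta}{z_b+\delta}$, summed over all segments of the ray that ends up shortest, falls at rate $1$. So the ratio is at most $(1+k\delta)\ln(1+1/\delta)$. For $\delta=1/(kK)$, this is $K+\ln K+O(1)$.

The rest of this section treats the integral game. We view a randomized algorithm as a unit mass of \emph{agents}, each making its own purchases. The distribution of their states evolves deterministically, and the actual algorithm is one random agent.

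The starting point is to keep mass about $\delta e^{\mu/c_s}$ on ray $s$, where $\mu$ is a clock that normalizes the total. Moving agents onto rays then costs about $\mu$. But agents also pay for the growth of their rays, and this adds another $\ln K$ to the ratio. To reduce this term to $\beta\ln K$, we let agents leave a growing ray early, and count each departed agent as half an agent. The main difficulty is to bring such agents back cheaply.

\subsection{The Distribution of the Agents}

Fix a small $\eps>0$, and let $k$ be large in terms of $\eps$. We use $O(\cdot)$ for absolute constants, and $\Ce$ for constants that depend only on $\eps$ and may change from line to line. Set
\[
\theta=\frac{1-\eps^2}{2},\quad \beta'=\beta+\sqrt\eps,\quad \Lambda=\eps^{-5},\quad Z=\eps^{-10},
\]
\[
N=(\ln K)^2,\quad M_*=N^{-20},\quad \delta=\frac1{kKN}.
\]
We follow a ray of length zero for as long as one exists. Let $\ell_0$ be the first positive value of $\min_sc_s$, and let $\ell_j=(1+\eps^3)^j\ell_0$. From then on, we process each input step by growing the rays continuously, one at a time.

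\paragraph{Classes and Sites.}
There is a global clock $\mu$, initially $0$. \emph{Class} $j\ge0$ opens when $\mu=Z\ell_j$. It has a \emph{site} for every ray $s$ with $c_s<\ell_{j+1}$, and this site has length $c=\max\{c_s,\ell_j\}$. An agent at the site owns ray $s$ up to length $c$. An open class is \emph{active} as long as it has a site. An agent that is at no site is \emph{free}.

A site has a mass $a$ of agents and a \emph{credit} $p$, both initially $0$. The credit is a sum of \emph{batches} $p_b$. The \emph{weight} of the site is
\[
w=a+\theta p .
\]
Let $M_j$ and $P_j$ be the total mass and credit of class $j$. We omit the index when the class is clear, writing $\ell=\ell_j$ and $\ell_+=\ell_{j+1}$. Call class $i$ \emph{short for $j$} if $\ell_i\le\eps^3\ell_j$, and \emph{long for $j$} otherwise. Let $m_j$ be the total mass of the classes that are long for $j$.

Each class has a \emph{flag}, initially \emph{remote}. The flag turns \emph{local} when $M$ rises to $eM_*$, and turns remote again when $M$ falls to $M_*$. Each class also has a \emph{lag} $D\ge0$, initially $0$, and its own clock
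\begin{equation}\label{eq:clock}
y=\mu-\beta'\ell\ln\frac{\mu}{Z\ell}-\ell D .
\end{equation}
We maintain $D\ge G(M)$, where $G(M)=\Lambda\max\{0,\ln(M/M_*)\}$.

\paragraph{Inflow.}
When $y$ increases by $dy$, every site of the class absorbs free agents in two ways.
\begin{itemize}
\item[--] \emph{Purchases} increase $a$ by $(a-\eps^2p+\delta)\,dy/c$.
\item[--] \emph{Redemptions} transfer $p_b\,dy/c$ from each batch $p_b$ to $a$.
\end{itemize}
Since $1-\eps^2=2\theta$, the combined effect is $dw=(w+\delta)\,dy/c$.

\begin{algorithm}[ht]
\caption{Response to growth $dc$ of a site in class $j$, with $du=y\,dc/c^2$}\label{alg:main}
\textbf{Release.} The step is a \emph{credit step} if $p<a/\eps$ and one of the following holds:\\
\hspace*{20pt}(i) the flag is local and $P\le\eps^{-3}M\ell/\mu$;\\
\hspace*{20pt}(ii) the flag is remote and $m_j\le N^{-10}$.\\
In a credit step, free a mass $h=w\,du/(1-\theta(1-2\eps))$ from the site, and give the site a new batch of size $(1-2\eps)h$. The batch is \emph{local} in case (i) and \emph{remote} in case (ii).\\
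Otherwise, free a mass $h=a\,du$, and multiply the batches of the site by $1-du$.\\[3pt]
\textbf{Refill.} If the flag is local, keep $\mu$ fixed and decrease $D$ (thereby increasing $y$) until $D=G(M)$.\\[3pt]
\textbf{Advance.} Increase $\mu$ until no agent is free. Each active class raises its lag only as needed to maintain $D\ge G(M)$.
\end{algorithm}

Initially all agents are free, and we perform an advance. After that, we run Algorithm~\ref{alg:main} whenever a site grows. Both kinds of release give $dw=-w\,du$. When $c_s$ reaches $\ell_{j+1}$, we \emph{empty} its site in class $j$. To do so, we switch off the $\delta$ term of that site, run the same steps with $c$ fixed and $u\to\infty$, and delete the site. The clocks stay bounded by Lemma~\ref{lem:clock}, so the weight of the site tends to $0$. At the end of each input step, every agent is at a site and therefore owns an entire ray.

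As in~\cite{AGKP22}, we analyze the continuous process. To discretize it, take small steps, test the conditions at the start of each step, and repair discrepancies by buying rays at full price. Apart from finitely many flag changes, openings, and deletions, each step has an error of second order. The total error can thus be made negligible.

We record some immediate properties. Every site has $p\le a/\eps$, so its purchases are at least $(1-\eps)a\,dy/c$. If $\iota\,dy$ denotes the total inflow of a class, then
\begin{equation}\label{eq:inflow}
\frac M{\ell_+}\le\iota\le\frac{M+P+k\delta}{\ell}\le\frac{2M/\eps+k\delta}\ell .
\end{equation}
A remote period starts with $D=0$ and ends with $D=\Lambda=G(eM_*)$. So $D=G(M)$ throughout a local period, where also $M\ge M_*\gg k\delta$. A refill therefore has $dy=-\Lambda\ell\,dM/M$ with $dM=\iota\,dy-h$. That is,
\begin{equation}\label{eq:refill}
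h=\Big(\iota+\frac{M}{\Lambda\ell}\Big)dy .
\end{equation}
In particular, a refill uses fewer agents than were just released.

In an advance, $dy=(1-\beta'\ell/\mu)\,d\mu$ if the lag is fixed. This rate is divided by $1+\Lambda\ell\iota/M$ if the lag is rising. Hence, in an advance,
\begin{equation}\label{eq:advance}
\frac{\eps^6}8\,d\mu\le dy\le d\mu,\qquad\text{and}\qquad dy\le\frac2\Lambda\,d\mu\ \text{ if the flag is local.}
\end{equation}

First, we bound the clock in terms of the benchmark.

\begin{lemma}\label{lem:clock}
At all times, $\mu\le\big(K+(1+\beta')\ln K+\Ce\ln\ln K\big)\min_sc_s$. Every active class satisfies
\[
D\le20\Lambda\ln N,\qquad y\ge(1-\eps)\mu,\qquad \mu/(2K)\le\ell\le\mu/Z .
\]
At most $N$ classes are active at once, and $\sum_j\int k\delta\,dy_j\le\mu/K$.
\end{lemma}
\begin{proof}
We have $D\le G(1)=20\Lambda\ln N$. The total weight of a class is at most $k\delta e^{y/\ell}$, so $D>0$ implies $y/\ell\ge\ln\frac{M_*}{k\delta}\ge\frac12\ln K$. Thus $\ell D=o(\mu)$. The logarithmic term in \eqref{eq:clock} is at most $\mu/Z$, which gives $y\ge(1-\eps)\mu$.

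Let $s$ be a shortest ray, with $\ell_j\le c_s<\ell_{j+1}$. If class $j$ is not open, then $\mu\le Zc_s$. Otherwise, the site of $s$ in class $j$ has always satisfied
\[
d\ln(w+\delta)\ge dy/c-du=d(y/c).
\]
Initially $y/c\le Z$, and always $w\le1/\eps$. So $y\le c_s(\ln(1/\delta)+\Ce)$, and in particular $\mu\le2K\ell_j$. Substituting both bounds in \eqref{eq:clock} proves the first claim.

Any active class has $\min_sc_s\le\ell_+$, and hence $\mu\le2K\ell$. So at most $\Ce\ln K\le N$ classes are active. Finally,
\[
\sum_j\int dy_j\le\sum_{j:\,\ell_j\le\mu}\min\{\mu,2K\ell_j\}\le N\mu .\qedhere
\]
\end{proof}

Only an advance can cause a net increase in the mass of a class. By \eqref{eq:inflow}, the classes that are long for $j$ receive a total inflow of at most
\begin{equation}\label{eq:long}
\frac{2m_j/\eps+1/K}{\eps^3\ell_j}\,d\mu
\end{equation}
in an advance. We will use the following consequence twice:
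\begin{equation}\label{eq:slow}
\text{while $\mu$ increases by at most $8\eps^{-9}\ell_j$, the quantity $m_j+1/K$ grows by a factor of at most $\Ce$.}
\end{equation}

\subsection{Redeeming the Credit}

We now specify which agents move. Released agents are chosen uniformly at random from their site. In an advance, the free agents are assigned to the purchases and redemptions uniformly at random. A purchase costs at most $c$ per unit of mass, and so does a redemption made \emph{at full price} by a free agent.

Cheaper redemptions use \emph{tokens}. A token of a batch in class $j$ certifies that its holder owns the ray of that batch up to length $\ell_j$. The holder can thus move to the site of the batch at cost at most $\eps^3\ell_j$. An agent may drop a token, or buy one at cost $\ell_j$.

A batch \emph{expires} once $y$ has increased by $\eps^{-3}\ell$ since its creation. Local batches also expire when the flag turns remote. An expired batch still counts toward $p$, but its tokens are dropped and it is redeemed at full price. By \eqref{eq:advance}, $\mu$ increases by at most $8\eps^{-9}\ell\le Z\ell$ during the life of a batch, so it at most doubles.

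\paragraph{Local Tokens.}
An agent holds at most one local token, which belongs to its current class. We maintain the following invariant: \emph{for every unexpired local batch $b$ and every site of its class, a fraction $p_b/M$ of the agents at that site hold a token of $b$.}

In a refill, released agents holding a token of $b$ make the redemptions of $b$, and any shortfall is made up at full price. In an advance, local batches are redeemed at full price. Released agents then drop their old local tokens. If the step creates a local batch, the released agents may take its tokens for free, since they have just left its ray. Finally, we restore the invariant by dropping and buying tokens.

\paragraph{Remote Tokens.}
When a remote batch is created, all of the released mass $h$ receives its tokens. An agent assigned to the inflow of class $i$ \emph{loses} its remote tokens of all classes for which $i$ is long.

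A remote batch of class $j$ is redeemed by a \emph{swap}. A uniformly random holder $X$ uses up its token and moves to the site of the batch. The free agent assigned to this redemption takes the place of $X$. It buys the old ray of $X$, the local token of $X$, and the remote tokens of $X$ from classes below $j$. Agent $X$ drops those tokens and keeps its others.

These rules preserve the following structure. List the classes of an agent's remote tokens in decreasing order, followed by the class of its site. Then each entry is short for the previous one. By summing a geometric series, a swap in class $j$ costs $O(\eps^3)\ell_j$ per unit of mass. A swap does not affect the masses or the local tokens in the old class of $X$.

The next lemma shows that the swaps are always possible.

\begin{lemma}\label{lem:remote}
Before a remote batch expires, at most an $\eps$ fraction of its tokens are lost. Hence its holders always have mass at least $p_b$.
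\end{lemma}
\begin{proof}
A batch starts with size $(1-2\eps)h$ and with $h$ tokens. So the second claim holds until the first time that some batch has lost a $2\eps$ fraction. It suffices to prove the first claim up to that time.

Follow a random token of a batch in class $j$, passing to the replacement whenever a swap hands the token over. Write $\ell=\ell_j$. By \eqref{eq:slow}, $m_j\le\Ce N^{-10}$ throughout the life of the batch. The token can only be lost in an advance, because a refill returns agents to the class they came from, and no refill follows the creation of a remote batch.

In an advance, let $i$ be a class of largest mass. Then $M_i\ge1/N$, so $i$ is short for $j$. At each site of class $i$, mark a part $a\,dy_i/(2\ell_i)$ of the purchases. By \eqref{eq:advance}, the marked mass is at least $d\mu/(\Ce N\ell_i)$. Say that the token \emph{lands in $i$} if its holder is assigned to a marked purchase, and let $n_i$ count these landings. Since free agents are assigned uniformly, comparison with \eqref{eq:long} in each advance gives
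\begin{equation}\label{eq:loss}
\Pr[\text{the token is lost}]\le\Ce N^{-9}\sum_i\frac{\ell_i}{\ell}\,\E[n_i].
\end{equation}

To bound $\E[n_i]$, consider the deterministic, non-decreasing quantity
\[
Q_i=N\cdot(\text{mass released so far from class }i)+\sum_{i<i'<j}\int\frac{dy_{i'}}{\ell_{i'}} .
\]
After a landing, the token is at a site of mass $a$ with probability $a/M_i\le Na$. So the probability that its holder is released from there by a given time is at most the increase in the first term of $Q_i$. The only other way for the token to leave the site is that its holder redeems a token of a class $i'$ with $i<i'<j$. This happens at rate at most $dy_{i'}/\ell_{i'}$ for each $i'$.

Cut the life of the batch into intervals in which $Q_i$ increases by at most $\frac12$. Given a landing, another one occurs in the same interval with probability at most $\frac12$. Hence $\E[n_i]\le2+4\Delta Q_i$, where $\Delta$ denotes the increase over the life of the batch.

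For $i'\ge i$, \eqref{eq:clock} and Lemma~\ref{lem:clock} give
\[
\Delta y_{i'}/\ell_{i'}\le\Delta\mu/\ell_i+20\Lambda\ln N\le\Ce(\ell/\ell_i)\ln N .
\]
By \eqref{eq:inflow}, class $i$ releases a mass of at most $1+(3/\eps)\Delta y_i/\ell_i$. At most $N$ classes below $j$ are active during this time. Therefore $\E[n_i]\le\Ce(\ell/\ell_i)N\ln N$, and \eqref{eq:loss} is at most $\Ce N^{-7}\ln N\le\eps$.
\end{proof}

\subsection{Analysis}

The cost has three parts: purchases, \emph{growth} paid by agents who stay at a growing site, and redemptions (including tokens bought). We bound them in terms of the final value of $\mu$ and the two quantities
\[
B=\sum_j\int\frac{M_j\ell_j}{\mu}\,d\mu,\qquad S=\sum_j\int P_j\,dy_j .
\]

\begin{lemma}\label{lem:purchases}
The purchases cost at most $\mu-\beta'B-\eps^2S+\mu/K$. Moreover, $\sum_j\int (M_j\ell_j/\mu)\,dy_j\le B$.
\end{lemma}
\begin{proof}
The lag changes only while $M=M_*e^{D/\Lambda}$. So $M\,dD=d\Gamma$, where $\Gamma=\Lambda M_*(e^{D/\Lambda}-1)$ is non-negative and initially $0$. By \eqref{eq:clock},
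\begin{equation}\label{eq:lag}
M\,dy=M\,d\mu-\beta'\frac{M\ell}\mu\,d\mu-\ell\,d\Gamma .
\end{equation}
The purchases of a class cost at most $(M-\eps^2P+k\delta)\,dy$. The first claim now follows from $\sum_jM_j\le1$ and Lemma~\ref{lem:clock}. For the second, multiply \eqref{eq:lag} by $\ell/\mu$, and note that $\int d\Gamma/\mu\ge0$ by integration by parts.
\end{proof}

The constant $\beta$ enters through the potential function in the next lemma.

\begin{lemma}\label{lem:growth}
The growth costs at most $(\beta+O(\eps))B+O(\eps^3)S+O(\mu/K)$.
\end{lemma}
\begin{proof}
A step costs $a\,dc\le\pi\,a\,du$, where $\pi=(1+2\eps)\ell^2/\mu$ is non-increasing in time. Call a step \emph{exceptional} if $p<a/\eps$ but it is not a credit step.

\emph{Steps that are not exceptional.} Define the potential of a site as
\[
\Psi=w\,\big(\psi(x)+10\eps\big),\qquad\text{where } x=\frac aw \text{ and } \psi(x)=x+(2-x)\ln\Big(1-\frac x2\Big).
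\]
On $[0,1]$, the function $\psi$ is convex and satisfies
\[
\psi(0)=0,\qquad\psi(1)=\beta,\qquad0\le\psi'\le\ln2,\qquad\psi+(2-x)\psi'=x .
\]
In a credit step, the release has $da=-\lambda w\,du$ with $\lambda\ge2-6\eps$. Thus
\[
-d\Psi=\big(\psi+(\lambda-x)\psi'+10\eps\big)w\,du\ge xw\,du=a\,du .
\]
If $p=a/\eps$, then the release has $-d\Psi=\Psi\,du\ge10\eps\theta p\,du\ge a\,du$ as well. An exceptional release does not increase $\Psi$.

During inflow, $da=dw+\theta p\,dy/c$. By convexity, $\psi+(1-x)\psi'\le\beta$, so
\[
d\Psi\le(\beta+10\eps)\,dw+\theta p\,\frac{dy}c\le\big((\beta+10\eps)a+p+\delta\big)\frac{dy}\ell .
\]
The quantity $\pi\Psi$ starts at $0$ and is non-negative. Therefore these steps cost at most
\[
(1+2\eps)\sum_j\int\frac{\ell_j}\mu\big((\beta+10\eps)M_j+P_j+k\delta\big)dy_j\le(\beta+O(\eps))B+\frac{2S}Z+\frac\mu K .
\]

\emph{Exceptional steps with a local flag.} Here $M\ell/\mu<\eps^3P$. By \eqref{eq:refill}, $a\,du=h\le2(M+P)\,dy/\ell$, where $dy$ refers to the refill. So the step costs at most $4(\eps^3+1/Z)P\,dy$. The total is $O(\eps^3)S$.

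\emph{Exceptional steps with a remote flag.} Here $m_j>N^{-10}$. Cut the $\mu$-axis into intervals of length $\ell=\ell_j$, and consider an interval $[\mu_0,\mu_0+\ell]$ that contains such a step of class $j$. A complete remote period raises $D$ by $\Lambda$, and hence $\mu$ by at least $\Lambda\ell$. So the interval meets at most two remote periods. In these periods $M\le eM_*$ and $dy\le d\mu$, so by \eqref{eq:inflow} they release a mass of at most $\Ce M_*$ within the interval. The steps in question thus cost at most $\Ce M_*\ell^2/\mu_0$.

By \eqref{eq:slow}, $m_j\ge N^{-10}/\Ce$ throughout the preceding interval. That interval therefore contributes at least $N^{-10}\ell^2/(\Ce\mu_0)$ to $B$, and we charge the cost to this contribution. A given value of $\mu$ is charged only by classes with $\mu/(2K)\le\ell_j\le\mu$, of which there are at most $N$. The total is at most $\Ce M_*N^{11}B\le\eps B$.
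\end{proof}

\begin{lemma}\label{lem:redeem}
The redemptions and tokens cost at most $O(\eps)B+O(\eps^3)S+O(\mu/K)$.
\end{lemma}
\begin{proof}
Swaps cost $O(\eps^3)\ell$ per unit of mass, and so $O(\eps^3)S$ in total. When a batch expires, all its remaining redemptions cost at most $2\ell p_b$. If it expires by age, this is at most $2\eps^3\int p_b\,dy$, because $p_b$ never increases. These batches also cost $O(\eps^3)S$ in total.

It remains to handle local batches. Let $q_b=p_b/M$, and let $q$ be the sum of $q_b$ over the unexpired local batches of a class. By \eqref{eq:refill}, a release and its refill together give
\begin{equation}\label{eq:dq}
dq_b\le-q_b\Big(\frac1{\ell_+}-\frac1{\Lambda\ell}\Big)dy\le0 .
\end{equation}
An advance also decreases $q_b$. So $q$ increases only when a local batch is created. Since $\mu$ at most doubles during the life of a batch, condition (i) gives
\begin{equation}\label{eq:q}
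q\le2\eps^{-3}\ell/\mu\le2\eps^7 .
\end{equation}

\emph{Expiry at a flag change.} This costs at most $2\ell qM_*\le4\eps^{-3}M_*\ell^2/\mu$. Over the local period that has just ended, $D$ went from $\Lambda$ to $0$. So $y$ increased by at least $\Lambda\ell$, and the integral of $(M\ell/\mu)\,dy$ over the period is at least $\Lambda M_*\ell^2/\mu$. By Lemma~\ref{lem:purchases}, the total cost is at most $4\eps^2B$.

\emph{Advances.} Local redemptions cost at most $qM\,dy$, and tokens for the arriving agents cost at most $q\iota\ell\,dy$. By \eqref{eq:inflow}, \eqref{eq:advance}, and \eqref{eq:q}, the sum is at most
\[
\frac{4M}\eps\cdot\frac{2\ell}{\eps^3\mu}\cdot\frac{2\,d\mu}\Lambda=16\eps\,\frac{M\ell}\mu\,d\mu .
\]

\emph{Refills, old batches.} By \eqref{eq:refill}, the released agents include holders of $b$ of mass $q_bh\ge p_b\,dy/\ell_+$. So at most an $\eps^3$ fraction of the local redemptions are at full price, and they cost $O(\eps^3)P\,dy$ altogether. To restore the invariant at a site with mass $a$ and credit $p$, we need new tokens of $b$ of mass at most
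\[
q_b\cdot(\text{inflow of the site})+a\,dq_b\le q_b\,(2\eps^3a+p+\delta)\,\frac{dy}\ell ,
\]
where we used \eqref{eq:dq}. Summed over sites and batches, these tokens cost at most $q(2\eps^3M+P+k\delta)\,dy$. By $qM\le P$ and \eqref{eq:q}, this is at most $O(\eps^3)P\,dy+k\delta\,dy$.

\emph{Refills, a new batch.} In this case $P\le\eps^7M$, so \eqref{eq:refill} gives $h\le(1+O(\eps^5))M\,dy/\ell$. A site of mass $a$ needs $(1-2\eps)ha/M$ tokens of the new batch. Its purchases bring in released agents of mass at least $(1-\eps)a\,dy/\ell_+$, which is enough. So these tokens are free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The fractional bound was shown at the start of this section. For the integral bound, add Lemmas~\ref{lem:purchases}, \ref{lem:growth}, and~\ref{lem:redeem}. The expected cost is at most
\[
\mu-\big(\sqrt\eps-O(\eps)\big)B-\big(\eps^2-O(\eps^3)\big)S+O(\mu/K)\le\big(1+O(1/K)\big)\mu .
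\]
By Lemma~\ref{lem:clock}, the ratio is at most $K+(1+\beta+\sqrt\eps)\ln K+\Ce\ln\ln K$. Since $\eps$ can be arbitrarily small, Lemma~\ref{lem:rays} completes the proof.
\end{proof}

\section{Lower Bounds for Online Covering}\label{sec:lower}

We extend the random elimination instance of~\cite{AGKP22} in two ways. First, we run it at geometrically increasing scales and stop at a random scale, as is customary in lower bounds for doubling strategies. We time the stopping decision so that buying a ray of the next scale early brings no advantage. This gains $\ln K$. Second, against integral algorithms, an eliminated expert occasionally recovers after a small increase in cost. This gains another $\beta\ln K$.

\subsection{The Instance}

Fix $0<\eps<1/100$, and let $k$ be large. Set
\[
R=\frac K{2\ln K},\qquad L_i=R^i,\qquad I=\lceil K^2\rceil,\qquad t_0=\frac2\eps .
\]
The \emph{recovery window} $J$ and the \emph{target} $K'$ depend on the model:
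\[
\begin{array}{lll}
\text{fractional:}&J=\emptyset,&K'=K-\eps\ln K;\\[2pt]
\text{integral:}&J=[t_0,K/2],&K'=K+(\beta-9\eps)\ln K .
\end{array}
\]
Let $\gamma(t)=(1+6\eps)(\ln2)/t$ for $t\in J$, and $\gamma(t)=0$ otherwise. Note that $\gamma\le\eps/2$.

The instance runs in continuous time, in stages $i=0,1,\dots,I$. Stage $i$ has a \emph{stage time} $t$ that starts at $0$, and one unit of $t$ takes $L_i$ units of real time. The algorithm may observe the time and all past events. Split the rays into two groups of size at least $\lfloor k/2\rfloor$, one for the even stages and one for the odd stages. A ray that is \emph{waiting} for stage $i$ has length $3L_{i-2}+L_i$. Initially, the groups wait for stages $0$ and $1$.

\paragraph{Contenders.}
When stage $i$ begins, the rays waiting for it become \emph{contenders}. A contender has length $3L_{i-2}+vL_i$, where its \emph{size} $v$ starts at $1$. Contenders evolve independently, and each \emph{fails} at rate $1/(v-\gamma(t))$ per unit of $t$.
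\begin{itemize}
\item[--] If it fails at $t\notin J$, it \emph{drops out}.
\item[--] If it fails at $t\in J$, its size grows continuously while time stands still. It \emph{recovers} at rate $2$ per unit of size, which stops the growth. It drops out if, before recovering, its size has grown by $(\ln2)/t$ or has reached $1+\eps$.
\end{itemize}
A ray that drops out waits for stage $i+2$. The length of a contender stays below $3L_i$, so the last $L_{i+2}$ of the waiting length is new.

\paragraph{The Stopping Signal.}
In a stage $i<I$, an independent \emph{signal} arrives at rate $1/R$ per unit of $t$. If it has not arrived by $t=R\ln R$, then all contenders drop out and stage $i+1$ begins. This has probability $1/R$. Note that $R\ln R\le K/2$. In stage $I$, the signal arrives at once.

The signal makes the current stage final. It \emph{retires} all waiting rays, as well as every ray that drops out later. A retired ray is longer than its waiting length by $2KL_i$, and it never changes again. The contenders carry on. A contender \emph{succeeds} if it is still a contender when $t=K'v$. The instance ends at the first success, or at $t=2K$ if there is none. Let $Y$ be its total duration in real time.

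\subsection{Analysis}

We show that $Y$ is large compared to the benchmark, and then that every algorithm pays about $Y$. First, we check that the recoveries allow the higher target to be reached.

\begin{lemma}\label{lem:success}
In the final stage, some contender succeeds with probability at least $1-\exp(-K^\eps/\Ce)$.
\end{lemma}
\begin{proof}
By independence, it suffices to show that a single contender, run on its own, succeeds with probability at least $K^\eps/(\Ce k)$. In the fractional instance, this probability is $e^{-K'}=K^\eps/k$.

In the integral instance, consider a history with recoveries at times $t_1<\dots<t_n$ in $J$, after growths $g_r<(\ln2)/t_r$ with $\sum_rg_r<\eps$. Suppose that there is no other failure before $T=K'(1+\sum_rg_r)$, so that the history is a success. Each failure and recovery contributes a factor of at least $2e^{-2g_r}/(1+\eps)\ge2(1-2\eps)$ to the density of this history. The absence of other failures contributes $\exp(-\int_0^Tdt/(v-\gamma))$. With $H=\int_Jdt/t$, we have
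\[
\int_0^T\frac{dt}{v-\gamma}\le\int_0^T\frac{dt}v+(1+\eps)\int_J\gamma\,dt\le K'+\sum_rt_rg_r+(1+8\eps)H\ln2 .
\]
The last step uses that $t/v$ ends at $K'$ and falls by at most $t_rg_r$ at the $r$-th recovery.

Let $\nu$ be the measure $2(1-2\eps)e^{-tg}\,dg\,dt$ on $\{(t,g):t\in J,\ 0\le g<(\ln2)/t\}$. Its total mass is $(1-2\eps)H$, and $\int g\,d\nu\le1/t_0=\eps/2$. Summing over all the histories above, the success probability is at least
\[
e^{-K'-(1+8\eps)H\ln2}\cdot e^{(1-2\eps)H}\cdot\Pr\Big[\sum_r g_r<\eps\Big],
\]
where the points $(t_r,g_r)$ now form a Poisson process of intensity $\nu$. By Markov's inequality, the last factor is at least $\frac12$. Since $H\ge\ln K-\Ce$, the product is at least
\[
\tfrac12e^{-K'+(\beta-8\eps)H}\ge K^\eps/(\Ce k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:duration}
We have $\E[\static]\ge(I+1)/2$ and $\E[Y]\ge\big(K'+(1-\eps)\ln R-2\big)\,\E[\static]$.
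\end{lemma}
\begin{proof}
Stage $i$ is reached with probability $R^{-i}$. Let $L$ be the value of $L_i$ in the final stage. Then $\static\ge L$ and $\E[L]=I(1-1/R)+1\ge(I+1)/2$.

Suppose that the final stage is not stage $0$, and that it ends with a success of size $v$. The previous stage lasted for real time $L\ln R$. Hence
\[
Y\ge L(K'v+\ln R)\qquad\text{and}\qquad\static\le L(v+3/R^2).
\]
Since $1\le v\le1+\eps$ and $K/R^2=o(1)$, we get $Y\ge(K'+(1-\eps)\ln R-1)\cdot\static$.

A success in stage $0$ contributes at most $2$ to $\E[\static]$. All rays have length $O(K^2L)$, so by Lemma~\ref{lem:success}, the outcomes without a success contribute $O(K^2)\exp(-K^\eps/\Ce)\,\E[L]$. Together these make up an $O(1/K^2)$ fraction of $\E[\static]$, which affects the ratio by $o(1)$.
\end{proof}

Define the \emph{price} of a ray as $L_i$ if it waits for stage $i$, as $vL_i$ if it is a contender in stage $i$, and as $2KL_i$ if it was retired in stage $i$. The instance has three properties, where rates are now per unit of real time.
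\begin{itemize}
\item[(a)] A contender fails at rate $1/(\text{price}-\gamma(t)L_i)$.
\item[(b)] During stage $i$, a waiting ray is retired at rate $1/L_{i+1}\ge1/\text{price}$.
\item[(c)] The price of a retired ray is at least the remaining duration of the instance.
\end{itemize}

\begin{lemma}\label{lem:frac}
On the fractional instance, every fractional algorithm has expected cost at least $\E[Y]$.
\end{lemma}
\begin{proof}
Call the final segment of a ray, of length equal to its price, its \emph{tip}. There are no recoveries, so the successive tips of a ray are disjoint. For a segment $b$ that is ever a tip, let $z_b$ be the current infimum of the algorithm's function on $b$. Feasibility implies that the values of the $k$ current tips sum to at least $1$. Hence, with $\tau$ denoting real time,
\[
Y\le\sum_b\int z_b\cdot\mathbf 1[b\text{ is a tip}]\,d\tau .
\]
By (a) and (b), the tip of a ray that is not retired is replaced at rate at least $1/|b|$. Since $z_b$ never decreases, the expected term of $b$ is at most the expected final value of $|b|z_b$. For a retired ray, the same holds by (c). Finally, $\sum_b|b|z_b$ is at most the cost of the algorithm.
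\end{proof}

The next lemma is where integrality is used.

\begin{lemma}\label{lem:int}
On the integral instance, every integral algorithm has expected cost at least $\E[Y]-4\,\E[\static]$.
\end{lemma}
\begin{proof}
By postponing purchases, we may assume that the algorithm is lazy. It \emph{follows} one ray, which it owns entirely, and acts only when that ray grows. It then either pays for the growth, or switches to another ray and buys the missing part. It may switch partway through a continuous growth.

A \emph{visit} is a maximal time interval in which the algorithm follows one ray of constant length. Its price is the price of that ray. A visit is a \emph{repeat} if its ray is a contender that has already failed, in the current stage, while being followed. At the start of any other visit, the algorithm pays at least the price. Let $F$ be the amount paid for following continuous growth. Then
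\begin{equation}\label{eq:cost}
\text{cost}\ \ge\sum_{\text{visits}}\text{price}-\Big(\sum_{\text{repeats}}\text{price}-F\Big).
\end{equation}
Let $U$ be the sum of $\gamma(t)L_i$ over all failures of the followed ray. Assign to each event in (a) or (b) that ends a visit the reciprocal of its rate. The expected sum of these amounts is the expected time spent following rays that are not retired. Together with (c), this gives
\begin{equation}\label{eq:time}
\E[Y]\le\E\Big[\sum_{\text{visits}}\text{price}\Big]-\E[U].
\end{equation}

We now compare the bracket in \eqref{eq:cost} with $U$. Charge each repeat to the failure that ended the previous visit to the same ray. Condition on a failure of the followed ray at $t\in J$ in stage $i$. The ray recovers with some probability $\rho\le(2\ln2)/t$. Let $\rho_1$ be the probability that it recovers while still being followed. Since recovery has rate $2$ per unit of size, this failure adds $\rho_1L_i/2$ to $F$ in expectation.

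With probability $\rho-\rho_1$, the ray recovers after the algorithm has switched to a replacement. The algorithm cannot return until the replacement grows. There are three cases.
\begin{itemize}
\item[--] The replacement is retired. Then there is no repeat.
\item[--] The replacement is waiting. Then the algorithm follows it until the signal or the end of the stage, so this case occurs at most once per stage. We set these repeats aside. Their expected total price is at most $\sum_iR^{-i}\cdot2L_i=2(I+1)\le4\,\E[\static]$.
\item[--] The replacement is a contender. Both failure rates lie between $1/(1+\eps)$ and $1/(1-\eps/2)$, so the replacement fails first with probability at most $(1+\eps)/2$. Otherwise, a repeat requires the abandoned ray to recover again, which has probability at most $(2\ln2)/t_0\le\eps$. So a repeat has probability at most $\frac12+2\eps$.
\end{itemize}
A repeat has price at most $(1+\eps)L_i$. Apart from the repeats set aside, the expected contribution of this failure to the bracket is therefore at most
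\[
L_i\Big((1+\eps)\rho_1-\frac{\rho_1}2+(1+\eps)\big(\tfrac12+2\eps\big)(\rho-\rho_1)\Big)\le L_i(1+\eps)\big(\tfrac12+2\eps\big)\rho\le\gamma(t)L_i .
\]
Thus the bracket has expectation at most $\E[U]+4\,\E[\static]$. The lemma follows from \eqref{eq:cost} and \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:duration}, \ref{lem:frac}, and~\ref{lem:int}, every deterministic algorithm in either model has expected cost at least $(K'+(1-\eps)\ln R-6)\,\E[\static]$ on the corresponding instance. Averaging over random bits extends this to randomized algorithms~\cite{Yao77}. We have $\ln R=(1-o(1))\ln K$. So, for large $k$, the ratio is at least $K+(1-3\eps)\ln K$ in the fractional game, and at least $K+(1+\beta-11\eps)\ln K$ in the integral game. Since $\eps$ can be arbitrarily small, Lemma~\ref{lem:rays} completes the proof.
\end{proof}

\section{Future Directions}

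Our bounds settle the first two terms of the competitive ratio in the experts setting, but they are asymptotic and say little about small $k$. The exact integral ratio for two experts is of particular interest, since it is the cost of making a learning-augmented covering algorithm robust in a black-box manner. It would also be useful to find a simpler algorithm that attains the constant $2-\ln2$. Finally, our set cover instances have very many elements. We do not know how many are needed before the fractional and integral ratios separate.

{\small
\begin{thebibliography}{AGKP22}

\bibitem[AAA$^+$09]{AAA09}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem.
\emph{SIAM J. Comput.}, 39(2), 2009.

\bibitem[ABM93]{ABM93}
Y.~Azar, A.~Z. Broder, and M.~S. Manasse.
On-line choice of on-line algorithms.
In \emph{SODA}, 1993.

\bibitem[ACE$^+$23]{ACE23}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon.
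Mixing predictions for online metric algorithms.
In \emph{ICML}, 2023. arXiv:2304.01781.

\bibitem[AGKP22]{AGKP22}
K.~Anand, R.~Ge, A.~Kumar, and D.~Panigrahi.
Online algorithms with multiple predictions.
In \emph{ICML}, 2022. arXiv:2205.03921.

\bibitem[BB00]{BB00}
A.~Blum and C.~Burch.
On-line learning and the metrical task system problem.
\emph{Machine Learning}, 39(1), 2000.

\bibitem[BN09]{BN09}
N.~Buchbinder and J.~Naor.
Online primal-dual algorithms for covering and packing.
\emph{Math. Oper. Res.}, 34(2), 2009.

\bibitem[FFK$^+$98]{FFK98}
A.~Fiat, D.~P. Foster, H.~Karloff, Y.~Rabani, Y.~Ravid, and S.~Vishwanathan.
Competitive algorithms for layered graph traversal.
\emph{SIAM J. Comput.}, 28(2), 1998.

\bibitem[GP19]{GP19}
S.~Gollapudi and D.~Panigrahi.
Online algorithms for rent-or-buy with expert advice.
In \emph{ICML}, 2019.

\bibitem[Lev26]{Lev26}
R.~Levin.
An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover.
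arXiv:2609.20610, 2026.

\bibitem[LV21]{LV21}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
\emph{J. ACM}, 68(4), 2021.

\bibitem[LXF26]{LXF26}
T.~Lu, H.~Xiao, and Q.~Fang.
Tight lower bounds for online vertex cover under vertex arrivals.
arXiv:2608.09210, 2026.

\bibitem[WW15]{WW15}
Y.~Wang and S.~C. Wong.
Two-sided online bipartite matching and vertex cover: Beating the greedy algorithm.
In \emph{ICALP}, 2015.

\bibitem[Yao77]{Yao77}
A.~C. Yao.
Probabilistic computations: Toward a unified measure of complexity.
In \emph{FOCS}, 1977.

\end{thebibliography}
}

\end{document}
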